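# An exact finite algorithm for stationary infinite network flow problems with discounted costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum-cost flows on the infinite network obtained by repeating an $n$-node network in every period and discounting its costs. Supplies, demands and finite capacities are integer, transit times are 0 or 1, and no uncapacitated directed cycle takes zero time. We show that these problems can be solved exactly. The running time is polynomial in the size of the repeated network, the magnitudes of the supplies, initial stocks and finite capacities, and the bit lengths of the rational costs and discount factor.

The algorithm rests on a bound on the transient. When capacities are finite, some optimal flow is periodic after $3n^2\Delta$ periods, where $\Delta$ is the $\ell_1$ distance from the initial stock to the stock of an integer optimal steady flow. Costs, capacities and the discount factor enter this bound only through $\Delta$, and it is tight up to a constant factor. The period itself can be superpolynomial. Nevertheless, one finite polyhedron of pseudo-polynomial size represents an optimal flow for every cost vector and every discount factor. If network constraints are replaced by general totally unimodular ones, deciding whether the optimal solution ever uses a given variable is PSPACE-hard.

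**Keywords:** infinite networks, dynamic network flows, infinite-horizon optimization, turnpike

**AMS subject classifications:** 90C35, 90B10, 90C39, 05C63

## 1 Introduction

Infinite networks model planning problems that have no natural final period. Their theory now includes a description of extreme points [14], network simplex methods [16, 21], dual methods [15], and simplex methods for broader infinite linear programs [6, 7, 22]. These algorithms guarantee optimality in the limit, and in several of them a single iteration can involve infinitely much data. Ryan, Smith and Epelman [16] treat acyclic pure-supply networks with geometrically decaying costs. They end with two questions: what structure permits finite computation, and how can supplies and demands be handled together?

This paper takes up both questions for *stationary* problems, in which a finite network repeats forever and costs are discounted. We allow supplies and demands, directed cycles, and both capacitated and uncapacitated arcs. A stationary instance has a finite description, so one can ask for an algorithm that stops with the exact optimal value and the entire optimal flow.

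With integer data and finite capacities, dynamic programming does this in principle. Its state is the vector of stocks in transit, so there can be exponentially many states even when all capacities equal one. Truncating the horizon [8] gives approximations, and the horizon needed for the usual error bound grows as the discount factor approaches one. To our knowledge, no exact polynomial-time method was known even for unit capacities.

Our main result (Theorem 5.4) is an exact pseudo-polynomial algorithm. It applies when supplies and finite capacities are integer, transit times are 0 or 1, and no uncapacitated directed cycle takes zero time. Its running time depends on the costs and the discount factor only through their bit lengths. The dependence on the magnitudes of the remaining data cannot be made logarithmic, because the optimal value can be too long to write down.

Two structural results lead to the algorithm, both for finite capacities. The first (Theorem 4.6) says that some optimal flow becomes periodic within $3n^2\Delta$ periods. Here $n$ is the number of nodes per period and $\Delta$ is the distance from the initial stock to that of an integer optimal steady flow. This bound has the right order. The second (Theorem 5.1) replaces the infinite problem by a finite linear program whose constraints involve neither the costs nor the discount factor. It also lets us compute one flow that is optimal for all discount factors near one.

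The closest earlier work is that of Orlin [11, 12], who solved the maximum-throughput and minimum-average-cost problems on stationary networks in polynomial time. His flows need only be conserved from some period on, and his objectives are unaffected by the transient. Under discounting the transient carries much of the cost and must be optimized too. Schlöter and Weismantel [19] obtain repeated optimal flows for undiscounted problems with a long finite horizon. In general convex models, classical turnpike theorems require a discount factor near one [17], and optimal paths can otherwise be chaotic [4]. Many periodic versions of combinatorial problems are PSPACE-complete [10].

Our proof moves from a steady flow to the required initial stock by successive shortest paths [1]. The difficulty is that each path lives in a residual network whose period may be superpolynomial. A path might therefore wait a very long time for several cycles to come into phase. We show that such waiting never pays.

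Two ideas are adapted from other settings. Comparing a minimizer with its translates through a noncrossing property comes from Aubry–Mather theory [2]. Extracting short periods from a lattice of periodic points comes from the theory of $\ell_1$-nonexpansive maps [9, 18], where Feder [5] also proved polynomial transient bounds on the hypercube. Those theorems do not apply here, since a unit change of stock can propagate both forward and backward in time.

Section 2 states the problem. Section 3 describes periodic optimal flows, and Section 4 bounds the transient. Section 5 gives the algorithm. Section 6 contains applications, Section 7 contains lower bounds, and Section 8 concludes.

## 2 Stationary network flow problems

### 2.1 Graph structure

Let $H=(V,E)$ be a finite directed graph with $n$ nodes and $m$ arcs. Each arc $e$ has a *transit time* $\tau_e\in\{0,1\}$. Parallel arcs are allowed, as are loops of transit time 1. Longer transit times can be modeled by subdividing arcs.

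The infinite graph $G$ has nodes $(v,t)$ for $v\in V$ and $t=0,1,\dots$. For each arc $e$ from $v$ to $w$, it has an arc $(e,t)$ from $(v,t)$ to $(w,t+\tau_e)$. We say that the node $i=(v,t)$ lies *over* $v$ at *time* $t(i)=t$, and we write $i+k=(v,t+k)$. We also use the two-sided version of $G$, with $t\in\mathbb Z$.

### 2.2 Node supplies and arc costs

Node $v$ has supply $b_v$ in every period, and an additional *initial stock* $s_v$ in period 0. Both may have either sign. Arc $(e,t)$ has capacity $u_e\in(0,\infty]$ and cost $\beta^tc_e$, where $c_e\in\mathbb R$ and $0<\beta<1$. With the convention $x(e,-1)=0$, problem $P(s)$ is

$$
\begin{aligned}
Z^\star=\min\ & Z(x):=\sum_{t\ge0}\sum_{e\in E}\beta^tc_e\,x(e,t)\\
\text{s.t. }& \sum_{e\text{ leaving }v}x(e,t)-\sum_{e\text{ entering }v}x(e,t-\tau_e)=b_v+s_v\mathbf 1_{t=0},\\
&0\le x(e,t)\le u_e .
\end{aligned}
\tag{2.1}
$$

**Assumption 1.** The vectors $b$ and $s$ and the finite capacities are integer. Every directed cycle of uncapacitated arcs in $H$ contains an arc of transit time 1.

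This assumption is in force throughout. Put

$$B=\sum_v b_v,\qquad U=1+\|b\|_1+\|s\|_1+\sum_{e:\,u_e<\infty}u_e .$$

The *stock* of a flow at time $t\ge1$ is the vector of amounts that arrive at the nodes $(v,t)$ on arcs of transit time 1. Its entries sum to $\sum_vs_v+tB$. The problem is therefore infeasible if $B<0$, and we assume $B\ge0$.

The flow within one period decomposes into paths, fed by the stock and the supplies, and cycles, each containing a capacitated arc. Hence every feasible flow satisfies

$$x(e,t)\le U+tB. \tag{2.2}$$

The feasible region is thus compact in the product topology, and the series $Z$ converges absolutely and uniformly on it.

A *steady flow* is a vector $\bar x\in\mathbb R^E$ with $0\le\bar x\le u$ and net outflow $b_v$ at every node of $H$. Repeating it in every period gives a feasible flow with a constant stock $\bar s$. We call $\bar x$ *optimal* if this flow solves $P(\bar s)$.

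**Definition 2.1.** Suppose the capacities are finite. An integer flow $x$ is *regular from time $T$* if, for every arc $e$, the following hold on $t\ge T$.

- (R1) The sequence $x(e,\cdot)$ is a sum of integer sequences, each with period at most $n$.
- (R2) Both $x(e,\cdot)$ and $u_e-x(e,\cdot)$ are nonnegative combinations of indicators of residue classes with moduli at most $n^2$.

A flow that is regular from time $T$ is in particular periodic from time $T$.

### 2.3 Properties of stationary problems

The first lemma is a form of the integrality theorem of [14].

**Lemma 2.2.** Every feasible flow is the mean of a probability measure on the integer feasible flows.

*Proof.* The constraints of periods $0,\dots,k$ define an integral polytope, by total unimodularity. So the restriction of $x$ to these periods is the mean of a measure on the integer points of that polytope. Extend these points by zeros. By (2.2), all the measures live on one countable product of finite sets. A weak subsequential limit is concentrated on the feasible flows and has mean $x$. □

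Thus a feasible problem has an integer optimal flow, and an optimum that is unique among integer flows is unique among all flows. Also, the part of an optimal flow from time $t$ on is optimal for its stock at time $t$.

With finite capacities, the integer problem is a finite discounted dynamic program whose state is the stock. It has an optimal stationary policy [13]. Let $\mathcal F(s)$ be the set of feasible flows generated from $s$ by stationary policies. This set is finite and does not depend on $(c,\beta)$. Its members are eventually periodic, and one of them is optimal.

We first work under an extra assumption, which is removed in the proof of Theorem 4.6.

**Assumption 2** (through Lemma 4.5). All capacities equal 1, the number $\beta$ is transcendental, and the costs $c_e$ are linearly independent over $\mathbb Q(\beta)$.

**Lemma 2.3.** If $d$ is an eventually periodic integer vector on the arcs with $Z(d)=0$, then $d=0$. Every feasible $P(s)$ has a unique optimal flow.

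*Proof.* Each sum $\sum_t\beta^td(e,t)$ is the value at $\beta$ of a rational function over $\mathbb Q$. By Assumption 2, all these functions vanish identically, so $d=0$.

Suppose there are two integer optimal flows. Keep each through the first period in which they differ, and continue each by an optimal stationary policy. The difference of the resulting flows contradicts the first assertion. □

For a 0/1 flow $x$, the *residual network* $R(x)$ contains each empty arc with its cost, and the reverse of each full arc with the negative of its cost. We write $c(i,j)$ for the cost of the residual arc from $i$ to $j$ under discussion.

A *residual flow* is a bounded nonnegative integer vector on $R(x)$. We identify it with the signed change it makes to $x$. Its *boundary* is its vector of net outflows. If $x$ is optimal and $z\ne0$ is a residual flow with zero boundary, then $x+\varepsilon z$ is feasible for small $\varepsilon>0$, so

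$$Z(z)>0. \tag{2.3}$$

Paths are directed and have distinct nodes, and $Q[i,j]$ is the subpath of $Q$ from $i$ to $j$. An *out-ray* is an infinite path from a node to time $+\infty$. An *in-ray* is an infinite path from time $+\infty$ to a node.

**Lemma 2.4.** If a residual flow on $G$ has positive net outflow at $i$, its support contains an out-ray from $i$ or a path from $i$ to a node of negative net outflow. The reversed statement holds at nodes of negative net outflow.

*Proof.* If infinitely many nodes are reachable from $i$ in the support, König's lemma gives an out-ray. Otherwise the reachable set is finite and no flow leaves it, so it contains a node of negative net outflow. □

**Remark 2.5.** Replacing $x$ by $1-x$ and $c$ by $-c$, with the corresponding changes to $b$ and $s$, gives another problem satisfying our assumptions. This reverses every residual arc and keeps its cost. Results on out-rays therefore transfer to in-rays.

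## 3 Periodic optimal flows

An *orbit* is a periodic 0/1 flow on the two-sided graph, with supplies $b$, whose restriction to $t\ge0$ is optimal for its stock at time 0. Every optimal flow eventually agrees with an orbit. The shift $(\sigma x)(e,t)=x(e,t+1)$ permutes the orbits.

By Lemma 2.3 an orbit is determined by its stock, so there are finitely many orbits. Fix a common period $L$ for all of them. No estimate below involves the size of $L$.

For a function $\pi$ on nodes, let $\hat\pi(i)=\beta^{-t(i)}\pi(i)$ be its *current value*. Define $\sigma\pi$ by $\widehat{\sigma\pi}(i)=\hat\pi(i+1)$. A *potential* is a function $\pi$ such that $\hat\pi$ has period $L$. Like the dual solutions of [16, Section 7], potentials vanish at infinity.

For a 0/1 flow $x$ of period $L$, let $\Pi(x)$ be the set of potentials satisfying

$$\pi(i)-\pi(j)<c(i,j)\quad\text{for every arc of }R(x). \tag{3.1}$$

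This is an open convex subset of $\mathbb R^{nL}$, defined by finitely many inequalities. Any member of $\Pi(x)$ determines $x$, and $\Pi(\sigma x)=\sigma\Pi(x)$.

**Lemma 3.1** (Optimality condition). A 0/1 flow $x$ with period $L$ and supplies $b$ is an orbit if and only if $\Pi(x)\neq\emptyset$.

*Proof.* (if) Let $y$ be feasible for the stock of $x$. Multiply (3.1) by $|y_a-x_a|$ and sum over the arcs $a$ with $t\ge0$. The sums converge absolutely, and the left side vanishes by flow balance. Hence $Z(y)\ge Z(x)$.

(only if) Modify the problem in two ways. First, lower the cost of every residual arc in period $t$ by $\varepsilon\beta^t$. Second, add two unit loops at every node of $H$, one empty with cost $\Gamma$ and one full with cost $-\Gamma$, and increase the stock accordingly.

For all $\varepsilon$ and $\Gamma$, an optimum lies in a fixed finite set. This set consists of the flows generated by policies that depend only on the stock and on $t$ modulo $L$. A member that changes a new loop is worse than $x$ when $\Gamma$ is large. Any other member different from $x$ is worse when $\varepsilon$ is small, by Lemma 2.3. Fix such $\varepsilon>0$ and $\Gamma$. Then $x$ is optimal in the modified problem, and by periodicity it is optimal on every half-line $t\ge-kL$.

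Let $\pi(i)$ be the infimum of the modified costs of residual walks from $i$ that end by following empty new loops forever. Such walks exist. The reversed full loops form an in-ray to $i$. Adding this in-ray to any such walk gives a residual flow with zero boundary, whose cost is nonnegative. Hence $\pi(i)$ is finite.

Periodicity shows that $\pi$ is a potential. Prepending an original residual arc to a walk gives $\pi(i)\le c(i,j)-\varepsilon\beta^t+\pi(j)$, which implies (3.1). □

The next lemma is the reason that the discount factor drops out of our bounds. The difference of two potentials decays with time, but its sign is periodic.

**Lemma 3.2** (Noncrossing). Let $x,x'$ be orbits, $\pi\in\Pi(x)$ and $\pi'\in\Pi(x')$. If $x_a\ne x'_a$, then $\pi'-\pi$ has the same nonzero sign at both ends of $a$.

*Proof.* Put $\delta=\pi'-\pi$, and orient the arcs on which the orbits differ as in $R(x)$. If such an arc runs from $i$ to $j$, its reverse belongs to $R(x')$. The two inequalities (3.1) give

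$$\delta(i)>\delta(j). \tag{3.2}$$

Modulo $L$, these arcs form a finite directed graph in which in-degrees equal out-degrees. Each arc therefore lies on a directed cycle. The sign of $\delta$ is well defined modulo $L$ and is nonincreasing around the cycle, so it is constant there. By (3.2) it is not zero. □

**Lemma 3.3.** If $\pi\in\Pi(x)$ and $\pi'\in\Pi(x')$ for orbits $x,x'$, then each of $\max(\pi,\pi')$ and $\min(\pi,\pi')$ belongs to $\Pi(y)$ for some orbit $y$.

*Proof.* Let $S=\{i:\pi'(i)>\pi(i)\}$. Let $y$ equal $x'$ on arcs with an end in $S$, and $x$ elsewhere. By Lemma 3.2, $x$ and $x'$ agree on arcs with exactly one end in $S$. So $y$ agrees with $x'$ around each node of $S$ and with $x$ around each other node. It therefore satisfies flow balance.

Where $x_a=x'_a$, both potentials satisfy the same inequality (3.1), and so does their maximum. Where $x_a\ne x'_a$, both ends of $a$ lie in $S$ or both lie outside it, and the inequality is inherited from $\pi'$ or $\pi$ respectively. Thus $\max(\pi,\pi')\in\Pi(y)$, and $y$ is an orbit by Lemma 3.1. The minimum is handled in the same way. □

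**Theorem 3.4.** Every orbit $x$ is regular. Moreover, there is a steady orbit that, for each $v\in V$, agrees with $x$ on all arcs leaving some node over $v$.

*Proof.* Since $\Pi(x)$ is open, we can choose $\pi\in\Pi(x)$ so that $\hat\pi(v,0),\dots,\hat\pi(v,L-1)$ are distinct for each $v$. Let $\hat\pi^r(v,t)$ be the $r$th smallest of these numbers. Then

$$\pi^r=\min_{J\subseteq\{0,\dots,L-1\},\ |J|=r}\ \max_{k\in J}\sigma^k\pi .$$

By Lemma 3.3, $\pi^r\in\Pi(x^r)$ for an orbit $x^r$. This orbit is steady because $\sigma\pi^r=\pi^r$.

Say that node $i$ has *rank* $r$ if $\pi(i)=\pi^r(i)$. By Lemma 3.2, $x$ agrees with $x^r$ on all arcs at a node of rank $r$. Every rank occurs over every $v$, which proves the second assertion.

Now fix an arc $e$ with tail $v$, and let $A_r=\{t:\operatorname{rank}(v,t)>r\}$. We have shown that

$$x(e,t)=x^1_e+\sum_{r=1}^{L-1}(x^{r+1}_e-x^r_e)\mathbf 1_{A_r}(t). \tag{3.3}$$

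We claim that $A_r$ has a period at most $n$ whenever $x^r_e\ne x^{r+1}_e$.

First, no arc on which $x^r$ and $x^{r+1}$ differ has ends $i,j$ with $\operatorname{rank}(i)\le r<\operatorname{rank}(j)$. Otherwise $\pi-\pi^r$ would be nonpositive at $i$ and positive at $j$, while $\pi-\pi^{r+1}$ would be negative at $i$ and nonnegative at $j$. Lemma 3.2 would then force $x$ to agree with both steady orbits on that arc.

Second, $x^{r+1}-x^r$ is a circulation in $H$, so $e$ lies on a simple cycle oriented by this circulation. Following the cycle once from $(v,t)$ leads to $(v,t+\ell)$, where $\ell$ does not depend on $t$ and $|\ell|\le n$. By (3.2), $\ell\ne0$. Thus $t\in A_r$ if and only if $t+\ell\in A_r$, as claimed.

Equation (3.3) now gives (R1). The sets $A_r$ with nonzero coefficients, together with $\mathbb Z$ and $\emptyset$, form a chain. The differences of consecutive members partition $\mathbb Z$, and each has a period at most $n^2$. On each difference, $x(e,\cdot)$ is constantly 0 or constantly 1. This gives (R2). □

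## 4 A bound on the transient

### 4.1 Priced paths

For an orbit $x$, let $\pi_x^+(i)$ and $\pi_x^-(i)$ be the supremum and infimum of $\pi(i)$ over $\Pi(x)$. They may be infinite. Because $\Pi(x)$ is open, $\pi_x^-<\pi<\pi_x^+$ for all $\pi\in\Pi(x)$. For every residual path $Q$ from $i$ to $j$,

$$\pi_x^+(i)\le Z(Q)+\pi_x^+(j),\qquad \pi_x^-(i)\le Z(Q)+\pi_x^-(j). \tag{4.1}$$

Since potentials vanish at infinity, $\pi_x^+(i)$ is also at most the cost of any residual out-ray from $i$.

By convexity, the sign in Lemma 3.2 does not depend on the choice of $\pi$ and $\pi'$. If it is positive, we say that $x'$ is *above* $x$ at $a$, and that $x$ is *below* $x'$. In that case

$$\pi_x^+\le\pi_{x'}^-\quad\text{at both ends of }a. \tag{4.2}$$

A *priced path* for $x$ is a path $Q$ in $R(x)$ together with a real function $\rho$ on its nodes. We require that $\rho(i)=c(i,j)+\rho(j)$ on each arc of $Q$, and that $\pi_x^-\le\rho\le\pi_x^+$.

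**Lemma 4.1.** Let $(Q,\rho)$ be a priced path for $x$. Let $x'$ be any orbit and $\pi'\in\Pi(x')$. Then the sign of $\pi'-\rho$ is nondecreasing along $Q$. At both ends of an arc of $Q$ where the orbits differ, it is positive if $x'$ is above $x$ and negative if $x'$ is below $x$.

*Proof.* If $x'$ is above $x$ at an arc, then $\pi'>\pi_{x'}^-\ge\pi_x^+\ge\rho$ at both ends. The case where $x'$ is below $x$ is symmetric. Any other arc of $Q$, say from $i$ to $j$, belongs to $R(x')$. There (3.1) gives $\pi'(i)-\rho(i)<\pi'(j)-\rho(j)$. □

**Lemma 4.2.** Let $(Q,\rho)$ be a priced path for $x$ with $\rho>\pi_x^-$. If $Q$ visits $i$ before $j$, and both lie over the same node of $H$, then $\hat\rho(j)\le\hat\rho(i)$.

*Proof.* Write $j=i+\ell$, where $\ell$ may have either sign, and suppose $\hat\rho(i)<\hat\rho(j)$. Since $\pi_x^-(j)<\rho(j)\le\pi_x^+(j)$, some $\pi\in\Pi(x)$ satisfies
$$\hat\rho(i)<\hat\pi(j)<\hat\rho(j).$$
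Lemma 4.1, applied to $\sigma^k\pi$, shows that for every integer $k$,
$$\hat\pi(j+k)<\hat\rho(j)\quad\Longrightarrow\quad\hat\pi(j+k-\ell)<\hat\rho(i)<\hat\rho(j).$$
Start at $k=0$ and apply this implication $L$ times. We obtain $\hat\pi(j-L\ell)<\hat\rho(i)$. But $\hat\pi(j-L\ell)=\hat\pi(j)$, a contradiction. □

### 4.2 Shortest paths in a periodic residual network

A shortest path that enters the periodic part of a flow either continues to infinity or comes back. We treat the two cases in turn.

**Lemma 4.3.** If $\pi_x^+(i)$ is finite, then $R(x)$ contains an out-ray from $i$ of cost $\pi_x^+(i)$. This ray stays at times at least $t(i)-n^2$, and it is periodic at times greater than $t(i)+n^2$.

*Proof.* We construct an eventually periodic ray, then bound its period, and then bound its initial part.

*Step 1.* The closure of $\Pi(x)$ is the polyhedron given by the weak form of (3.1). Choose $\rho$ in it with $\rho(i)=\pi_x^+(i)$. Let $S$ be the set of nodes reachable from $i$ along residual arcs that are tight for $\rho$.

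Suppose the times in $S$ are bounded above. Then $\delta=\sup_{k\in\mathbb Z}\sigma^{kL}\mathbf 1_S$ is finite and is a potential. It satisfies $\delta(i)\ge1$, and $\delta(j)\le\delta(j')$ on every tight arc from $j$ to $j'$. So $\rho+\varepsilon\delta$ lies in the polyhedron for small $\varepsilon>0$, contradicting the choice of $\rho$.

Hence some tight path from $i$ reaches time $t(i)+nL$. Consider its first visits to the times $t(i),t(i)+L,\dots,t(i)+nL$. Two of them lie over the same node of $H$. Repeating the segment between them gives an eventually periodic tight walk $F$ to time $+\infty$.

Closed residual walks have positive cost by (3.1), so $F$ repeats no node. The tail of $F$ from a node $j$ costs $\rho(j)$. This is at most $\pi_x^+(j)$ by the choice of $\rho$, and at least $\pi_x^+(j)$ because the tail is an out-ray. Thus $(F,\pi_x^+)$ is a priced path.

Write $r$ for the current value of $\pi_x^+$, which has period $L$. Lemma 2.3 gives the following fact.

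(∗) If two nodes of $F$ lie over the same node of $H$ and have the same value of $r$, then their tails are translates of each other.

Indeed, after translation to a common starting node, the two tails are eventually periodic and have equal cost.

*Step 2.* On the repeating part of $F$, the values of $r$ over any fixed node of $H$ form a periodic sequence. By Lemma 4.2 this sequence is nonincreasing, so it is constant.

Among $n+1$ consecutive nodes of the repeating part, two lie over the same node of $H$. Call them $h$ and $h+\ell$, in that order. By (∗), the tail from $h$ repeats the segment between them, so $1\le\ell\le n$. It follows that $r(h+k\ell)=r(h)$ for $k\ge0$. Since $r$ has period $L$, this holds for all $k\in\mathbb Z$.

*Step 3.* We claim that $r(j+k\ell)\le r(j)$ for every node $j$ of $F$ and every $k\in\mathbb Z$. Replacing $h$ by a later translate, we may assume that $h$ comes after $j$ on $F$.

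If the claim fails, some $\pi\in\Pi(x)$ has $\hat\pi(j+k\ell)>r(j)$. Lemma 4.1, applied to $\sigma^{k\ell}\pi$, gives $\hat\pi(h+k\ell)>r(h)=r(h+k\ell)$. This contradicts the definition of $r$.

Consequently, two nodes of $F$ over the same node of $H$, with times congruent modulo $\ell$, have the same value of $r$. The first $n\ell+1$ nodes of $F$ include such a pair $j,j'$. By (∗), $F$ consists of $F[i,j]$ followed by successively later translates of $F[j,j']$. Since $F[i,j']$ has at most $n\ell\le n^2$ arcs, both conclusions follow. □

By Remark 2.5, if $\pi_x^-(i)$ is finite, there is an in-ray to $i$ of cost $-\pi_x^-(i)$ with the same two properties.

**Lemma 4.4.** Let $Q$ be a finite path in $R(x)$ from $i_0$ to $j_0$. Suppose both ends are at time $t_0$, all nodes are at times at least $t_0$, and the following hold.

- (i) Each subpath of $Q$ is strictly cheaper than every other path in $R(x)$ that has the same ends and stays at times at least $t_0$.
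- (ii) $Z(Q)<\pi_x^+(i_0)-\pi_x^-(j_0)$.

Then $Q$ does not reach time $t_0+n^2$.

*Proof.* By (ii), we can choose a real number $\kappa$ with $\pi_x^-(j_0)<\kappa<\pi_x^+(i_0)-Z(Q)$. Put $\rho(i)=\kappa+Z(Q[i,j_0])$. By (4.1),

$$\pi_x^-<\rho<\pi_x^+\quad\text{on }Q. \tag{4.3}$$

Suppose $Q$ contains a node $h$ at time $t_0+n^2$. For each $t$ from $t_0$ to $t_0+n^2$, record two nodes: the last node at time $t$ on $Q[i_0,h]$, and the first node at time $t$ on $Q[h,j_0]$.

Two of these $n^2+1$ pairs lie over the same ordered pair of nodes of $H$. Write them as $(i,j)$ and $(i+\ell,j+\ell)$ with $\ell>0$. The order along $Q$ is $i,\ i+\ell,\ j+\ell,\ j$.

Move $Q[i+\ell,j+\ell]$ back by $\ell$ periods to obtain a path $Q'$ from $i$ to $j$. It stays at times at least $t(i)$. With $\rho'=\sigma^\ell\rho$, it is a priced path for $x'=\sigma^\ell x$. Lemma 4.2 gives

$$\rho'(i)\le\rho(i),\qquad\rho'(j)\ge\rho(j).$$

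Hence $Z(Q')\le Z(Q[i,j])$. The two paths are different because $Q'$ has fewer arcs. By (i), $Q'$ is not a path in $R(x)$, so it contains arcs on which $x$ and $x'$ differ.

Apply Lemma 4.1 to $(Q',\rho')$ and a potential of $x$. Either $x$ is below $x'$ at the first of these arcs, or $x$ is above $x'$ at the last of them.

In the first case, let $g$ be the node at which $Q'$ enters that arc. Then $Q'[i,g]$ lies in $R(x)$. By (4.2), $\pi_x^+(g)\le\pi_{x'}^-(g)\le\rho'(g)$. Therefore
$$\pi_x^+(i)\le Z(Q'[i,g])+\rho'(g)=\rho'(i)\le\rho(i).$$

In the second case, let $g$ be the node at which $Q'$ leaves the last such arc. Then $Q'[g,j]$ lies in $R(x)$, and $\rho'(g)\le\pi_{x'}^+(g)\le\pi_x^-(g)$. Therefore
$$\pi_x^-(j)\ge\rho'(g)-Z(Q'[g,j])=\rho'(j)\ge\rho(j).$$

Both conclusions contradict (4.3). □

### 4.3 Changing the initial stock

Call two stocks *neighbors* if they differ by adding one unit, removing one unit, or moving one unit between two nodes.

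**Lemma 4.5.** Let $y$ and $y'$ be the optimal flows for neighboring stocks. If $y$ agrees with an orbit from time $T\ge0$ on, then $y'$ agrees with an orbit from time $T+2n^2+1$ on.

*Proof.* Let $x$ be the orbit that agrees with $y$, and put $z=y'-y$.

Let $z'$ be any residual flow for $y$ with the same boundary as $z$. By Lemma 2.4, it contains a 0/1 residual flow $z''$ with that boundary. We can take $z''$ to be a finite path, a single ray, or a disjoint out-ray and in-ray. (If the two rays meet, they contain a finite path.)

The flow $y+z''$ is feasible for the stock of $y'$. Hence $Z(z'')\ge Z(z)$, with equality only if $z''=z$. By (2.3), $Z(z')\ge Z(z'')$, with equality only if $z'=z''$. So $z$ is the unique cheapest residual flow with its boundary, and it has one of the listed shapes. In particular:

(∗∗) Each finite or infinite subpath of $z$ is strictly cheaper than every other residual flow for $y$ with the same boundary.

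Let $t_0=T+n^2$. The finite ends of $z$ are at time 0. So each node of $z$ later than $t_0$ lies on a subpath of one of the following three kinds.

*A finite subpath $Q$ that starts and ends at time $t_0$ and otherwise stays later.* The networks $R(x)$ and $R(y)$ agree at times at least $T$, so (∗∗) gives condition (i) of Lemma 4.4. Condition (ii) is immediate if either bound in it is infinite. Otherwise Lemma 4.3 supplies an out-ray from $i_0$ and an in-ray to $j_0$, of total cost $\pi_x^+(i_0)-\pi_x^-(j_0)$. They stay at times at least $T$, so their sum is a residual flow for $y$ with the boundary of $Q$. Now (∗∗) gives (ii). Hence $Q$ stays before time $t_0+n^2$.

*The tail of an out-ray from its last node $i$ at time $t_0$.* This tail lies in $R(x)$, so it costs at least $\pi_x^+(i)$, which is therefore finite. The ray of Lemma 4.3 lies in $R(y)$ and costs no more. By (∗∗) the two coincide. Hence the tail is periodic after time $t_0+n^2$.

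*The part of an in-ray up to its first node at time $t_0$.* This case is symmetric to the previous one.

Thus $y'=y+z$ is periodic after time $T+2n^2$. Its tails are optimal, so its periodic extension is an orbit. □

We now drop Assumption 2.

**Theorem 4.6.** Suppose that Assumption 1 holds, all capacities are finite, and $P(s)$ is feasible. Let $c\in\mathbb R^E$ and $\beta\in(0,1)$ be arbitrary.

- (i) There is an integer optimal steady flow $\bar x$. It can be chosen so that each $\bar x_e$ is a value $x(e,t)$ of some feasible flow of $P(s)$.
- (ii) If $\bar s$ is the stock of any integer optimal steady flow, then $P(s)$ has an integer optimal flow that is regular from time $3n^2\|s-\bar s\|_1$.

In particular, some integer optimal flow is regular from time $3n^2U$.

*Proof.* Replace each arc $e$ by $u_e$ parallel unit arcs. This does not change $n$, and regularity is preserved when the flows on parallel arcs are added.

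First suppose that Assumption 2 holds for the new network. The optimal flow eventually agrees with an orbit, so (i) follows from Theorem 3.4.

For (ii), consider any feasible stock $s'\ne s$. Apply Lemma 2.4 to the difference of integer feasible flows for $s$ and $s'$. Augmenting along the resulting path or ray gives a feasible neighbor of $s'$ that is closer to $s$. Hence $\bar s$ is joined to $s$ by at most $\|s-\bar s\|_1$ steps between feasible neighbors. Apply Lemma 4.5 at each step, starting with $T=0$. Since $2n^2+1\le3n^2$ and orbits are regular, (ii) follows.

Now let $(c,\beta)$ be arbitrary. The pairs satisfying Assumption 2 are dense. The cost of each fixed flow is continuous in $(c,\beta)$, so a flow that is optimal along a convergent sequence of pairs is optimal at the limit. There are finitely many integer steady flows, so (i) follows by passing to a subsequence.

For (ii), split the given steady flow into a steady 0/1 flow $\bar x$. Replacing each $c_e$ by $c_e+\varepsilon(1-2\bar x_e)$ makes it the unique optimum of $P(\bar s)$. Since $\mathcal F(\bar s)$ is finite, it remains optimal under all sufficiently small further changes of the costs and the discount factor.

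We therefore obtain pairs satisfying Assumption 2 that converge to $(c,\beta)$ and for which $\bar x$ is an orbit. Their optimal flows for $P(s)$ are regular from the stated time and lie in the finite set $\mathcal F(s)$. One of these flows occurs infinitely often, and it is optimal for $(c,\beta)$.

Finally, $\|s-\bar s\|_1\le\|s\|_1+\sum_eu_e\le U$. □

## 5 A finite algorithm

### 5.1 Capacitated problems

In this subsection all capacities are finite and $T=3n^2U$. We cannot simply list one period of an optimal flow. For example, disjoint directed cycles of distinct prime lengths, each carrying one unit, have a superpolynomial joint period. Property (R2) avoids this problem.

For $1\le q\le n^2$ and $0\le j<q$, let $\chi_{qj}(t)$ be the indicator of $t\equiv T+j\pmod q$. Take as variables the flows $x(e,t)\in[0,u_e]$ for $t<T$, together with numbers $\lambda_{eqj},\mu_{eqj}\ge0$. Extend the flow by

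$$x(e,t)=\sum_{q,j}\lambda_{eqj}\chi_{qj}(t)\qquad(t\ge T). \tag{5.1}$$

Let $\mathcal Q$ be the polyhedron obtained by imposing flow balance for $0\le t\le T+n^4$, together with

$$\sum_{q,j}(\lambda_{eqj}+\mu_{eqj})\chi_{qj}(t)=u_e\qquad(T\le t\le T+n^4). \tag{5.2}$$

It has $O((m+n)(n^2U+n^4))$ variables and constraints, and it does not depend on $c$ or $\beta$.

**Theorem 5.1.** Suppose that Assumption 1 holds and all capacities are finite. Every point of $\mathcal Q$ defines a feasible flow of $P(s)$. If $P(s)$ is feasible, then for every $c$ and every $\beta\in(0,1)$,

$$Z^\star=\min_{\mathcal Q}\ \sum_ec_e\Big(\sum_{t<T}\beta^tx(e,t)+\sum_{q,j}\frac{\beta^{T+j}}{1-\beta^q}\lambda_{eqj}\Big). \tag{5.3}$$

*Proof.* For $t\ge T+1$, the error in each balance equation and in (5.2) is a sum of sequences with periods at most $n^2$. It therefore satisfies the monic linear recurrence given by $\prod_{q\le n^2}(\sigma^q-1)$, whose order is at most $n^4$. It vanishes at $T+1,\dots,T+n^4$, so it vanishes forever. Hence the flow is feasible.

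The objective in (5.3) is the cost of this flow. By Theorem 4.6 and (R2), some optimal flow arises from a point of $\mathcal Q$. □

When there are ties, a solution of (5.3) may define a fractional flow. A perturbation removes them.

**Lemma 5.2.** For rational $(c,\beta)$, one can compute rational $(c',\beta')$ with the following property. Every solution of (5.3) for $(c',\beta')$ defines an integer flow that is regular from time $T$ and optimal for $(c,\beta)$. The computation takes time polynomial in $n$, $m$, $U$ and the bit lengths of $c$ and $\beta$.

*Proof.* Scale $c$ to be integer, and let $q$ be the denominator of $\beta$. Let $\mathcal D$ be the set of integer vectors $d$ with $|d(e,t)|\le U$ that satisfy (R1) from time $T+1$. For $d\in\mathcal D$, the expression

$$f_e(\xi)=\prod_{\ell=1}^n(1-\xi^\ell)\sum_{t\ge0}d(e,t)\xi^t \tag{5.4}$$

is an integer polynomial. Its degree is at most $N=T+n^2$, and its coefficients are bounded by $C=2^nU$. The cost of $d$ has the sign of $\sum_ec_ef_e(\beta)$, which is an integer multiple of $q^{-N}$.

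Number the arcs $1,\dots,m$. For an integer $k$ with $2^k>C$, let $\beta'\in(0,1)$ be an odd multiple of $2^{-k}$ within $2^{1-k}$ of $\beta$. Put

$$c'_e=c_e+\varepsilon^e,\qquad\varepsilon=\frac{2^{-kN}}{2m(N+1)C}.$$

By the rational root theorem, no nonzero $f_e$ vanishes at $\beta'$. The numbers $f_e(\beta')$ and $\sum_ec_ef_e(\beta')$ are integer multiples of $2^{-kN}$, and $|f_e(\beta')|\le(N+1)C$. In the expansion of $\sum_ec'_ef_e(\beta')$ in powers of $\varepsilon$, the first nonzero term therefore dominates the rest. So every nonzero $d\in\mathcal D$ has nonzero perturbed cost.

This implies that the perturbed optimum is unique. Otherwise take two integer optimal flows, delete the periods before they first differ, and keep the next period. Continue both by Theorem 4.6(ii). Any two stocks produced by arcs of $H$ differ by at most $U$ in $\ell_1$ norm, so the difference of the resulting flows lies in $\mathcal D$. It is nonzero and has zero cost, a contradiction. The unique optimum is integer and regular from time $T$, by Theorem 4.6.

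Finally,
$$\Big|\sum_ec'_ef_e(\beta')-\sum_ec_ef_e(\beta)\Big|\le2^{1-k}N(N+1)C\|c\|_1+2^{-kN}.$$
A polynomially large $k$ makes the right side less than $q^{-N}$. Every $d\in\mathcal D$ of positive original cost then has positive perturbed cost. Apply this to the difference between the perturbed optimum and a regular original optimum. That difference cannot have positive original cost, which completes the proof. □

### 5.2 Uncapacitated arcs

If $B=0$, then (2.2) allows us to replace infinite capacities by $U$. If $B>0$, as in a pure-supply network with recurring supply, the total stock grows without bound. We handle the surplus with the all-to-infinity shortest paths of [16, Section 5].

Let $V_\infty$ be the set of nodes of $H$ at which an infinite walk of uncapacitated arcs starts. For $v\in V_\infty$, let $w_v$ be the least discounted cost of such a walk.

By Assumption 1, time tends to infinity along these walks. So $w$ is the largest solution of the inequalities $w_v\le c_e+\beta^{\tau_e}w_{v'}$, taken over uncapacitated arcs $e$ from $v$ to $v'$ in $V_\infty$. A finite linear program computes $w$. Choosing one tight arc out of each node gives an in-tree of shortest paths rooted at infinity.

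Form $H^+$ by adding the following to $H$:

- a node $g$ with $b_g=-B$;
- an uncapacitated loop at $g$ with cost 0;
- for each $v\in V_\infty$, an uncapacitated *disposal arc* from $v$ to $g$, with transit time 0 and cost $w_v$.

Let $K=m(n+2)U$. Let $P^+$ be the problem on $H^+$ with initial stock $s$ on $V$ and $K-\sum_vs_v$ at $g$. Its total supply per period is zero.

**Lemma 5.3.** Suppose $B>0$. Then $P(s)$ is feasible if and only if $P^+$ is, and their optimal values are equal. Sending the disposed flow along the shortest-path in-tree turns an integer optimum of $P^+$ into an integer optimum of $P(s)$.

*Proof.* The stated routing turns any feasible flow of $P^+$ into a feasible flow of $P(s)$ with equal cost. Conversely, let $y$ be an integer feasible flow of $P(s)$. We construct a feasible flow of $P^+$ that costs no more.

*Step 1: $H^+$ has an integer steady flow.* By the Gale–Hoffman theorem [1], it suffices to show that, for each node set $X$, the supply $b(X)$ is at most the total capacity $u^+(X)$ of the arcs leaving $X$.

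If $g\in X$, sum the balance equations of $y$ over the complement of $X$ and over $k$ periods. This gives $kb(X)\le ku^+(X)+O(1)$.

If $g\notin X$ and $u^+(X)<\infty$, then $X$ is disjoint from $V_\infty$. The uncapacitated arcs with tails in $X$ therefore stay in $X$ and form no directed cycle. Flow balance and induction in reverse topological order show that $y$ is bounded on them. Summing the balance equations over $X$ again gives $kb(X)\le ku^+(X)+O(1)$. In both cases, let $k\to\infty$.

*Step 2: a small optimal steady flow.* Choose an integer $M\ge U$ above the entries of this steady flow. Impose an artificial capacity $2mM+2$ on the loop at $g$, and $M$ on all other uncapacitated arcs. Set the loop flow so that the total stock is $mM+1$.

Every feasible flow from this stock has loop flow between $1$ and $mM+1$. By Theorem 4.6(i), the capped network has an integer optimal steady flow $\bar x$ with loop flow in this range. Its total stock is at most $2mM+1$.

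Suppose $\bar x$ is positive on a simple directed cycle of uncapacitated arcs of $H$. Remove one unit from the cycle in every period, and dispose of the freed stock at time 0. This is feasible: each disposal arc then carries at most $B+1\le M$, and the total stock is unchanged. By the definition of $w$, the cost does not increase. From time 1 on, we thus have another optimal steady flow.

Repeat until no such cycle remains. The loop flow at $g$ stays between $1$ and $2mM+1$. The rest of $\bar x$ now decomposes into paths from supply nodes and cycles through capacitated arcs, with total value less than $U$. So $\bar x_e<U$ off the loop, and the stock of $\bar x$ on $V$ is at most $nU$. No artificial capacity is tight.

*Step 3: proximity.* Extend $y$ to $H^+$ with no disposal and with the same initial stock at $g$ as $\bar x$. For the moment, allow its loop flow to be negative.

Decompose $y-\bar x$ into unit pieces that agree with it in sign. The argument of Lemma 2.4 first removes at most $(n+1)U$ paths and rays, which account for the boundary. The remainder has zero boundary. Taking its arcs in order, the same argument decomposes it into finite cycles and two-way infinite paths.

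Each piece of the remainder can be added to $\bar x$ within the capped network, so it has nonnegative cost. Delete all these pieces. By absolute convergence, the resulting flow costs at most $Z(y)$. Off the loop it satisfies the original bounds and is at most $(n+2)U$ on every arc.

Its stock on $V$ is therefore at most $K$ at every time $t\ge1$. Add a constant to the loop flow and to the initial stock at $g$ so that the total stock is $K$. The loop flow is then nonnegative, and the flow is feasible for $P^+$. □

### 5.3 The algorithm

**Algorithm 1** (Exact solution of a stationary problem)

1. If $B<0$, report infeasibility. If $B>0$, compute $w$ and its in-tree, and replace the problem by $P^+$.
2. Replace infinite capacities by the bound (2.2) for the current problem, and recompute $U$.
3. Construct $\mathcal Q$. If it is empty, report infeasibility.
4. Solve (5.3) with the perturbed data of Lemma 5.2.
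5. Return the first $T$ periods of the flow, the coefficients $\lambda$ of (5.1), the unperturbed cost, and the in-tree if one was computed.

**Theorem 5.4.** Suppose that Assumption 1 holds and that $c$ and $\beta$ are rational. Algorithm 1 decides whether $P(s)$ is feasible. If it is, the algorithm returns the exact optimal value and a finite description of an integer optimal flow. Its running time is polynomial in $n$, $m$, $U$ and the bit lengths of $c$ and $\beta$.

*Proof.* Correctness follows from Lemma 5.3, the bound (2.2), Theorem 5.1 and Lemma 5.2. Steps 1 and 2 increase $n$, $m$, $U$ and the bit lengths polynomially. All the linear programs then have polynomial size, and linear programs can be solved in polynomial time [20]. □

## 6 Long-run optimality and planning problems

### 6.1 Discount factors near one

A flow is *Blackwell optimal* [3] if it is optimal for all discount factors sufficiently close to one.

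**Corollary 6.1.** Suppose that Assumption 1 holds, all capacities are finite, $c$ is rational and $P(s)$ is feasible. Then an integer Blackwell optimal flow can be computed in time polynomial in $n$, $m$, $U$ and the bit length of $c$. It also minimizes the limit superior of the average cost per period over all feasible flows from $s$.

*Proof.* Scale $c$ to be integer and use the notation of (5.4). Expand $\sum_ec_ef_e(\xi)$ in powers of $1-\xi$. Its coefficients are integers bounded by $C'=2^{N+1}C\|c\|_1$. So it is identically zero or has constant nonzero sign on $[\beta_0,1)$, where $\beta_0=1-1/(2+C')$.

Let $x$ be the flow given by Lemma 5.2 at $\beta_0$. For any $\beta\in[\beta_0,1)$, its difference from a regular optimal flow lies in $\mathcal D$. That difference has nonpositive cost at $\beta_0$, and hence at $\beta$. So $x$ is optimal at $\beta$.

For any feasible flow, the limit superior of the average cost is at least $\limsup_{\beta\uparrow1}(1-\beta)Z$. Equality holds for the eventually periodic flow $x$. This proves the last assertion. □

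Unlike the average-cost algorithm of [12], this method is only pseudo-polynomial. In return, it respects the initial stock and optimizes the transient.

### 6.2 Fleet and production planning

Seasonal data fit the model by treating one full season as a period. Convex piecewise-linear costs with integer breakpoints fit by using parallel arcs, which leaves $n$ unchanged.

For a fleet serving a repeating timetable, optional trips are unit-capacity arcs and waiting arcs are uncapacitated. A mandatory trip is a unit demand at its origin and a unit supply at its destination. Theorem 5.4 finds an exactly optimal discounted schedule from any feasible initial placement. The time is polynomial in the numbers of trips and vehicles and the bit lengths of the data.

For production and distribution with linear costs, a plant's capacity is a recurring supply. Unused capacity flows to a node with a free uncapacitated loop. This gives a multi-location, capacitated, seasonal counterpart of the lot sizing problem in [16, Section 6].

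With finite capacities, the first $T_0$ periods may also have arbitrary data, with integer supplies and capacities. Apply Theorem 4.6 to the stock of an integer optimal flow at time $T_0$. Theorem 5.1 then holds with $T=T_0+3n^2U$, where $U$ also counts the capacities of the initial periods.

## 7 Lower bounds

**Proposition 7.1.** For every odd $n\ge3$ and even $\Delta\ge4$, there is a capacitated instance whose initial stock is at distance $\Delta$ from the stock of an integer optimal steady flow, and whose unique optimal flow is not periodic from time $(n^2-1)(\Delta-2)/8$. For $n=3$ and $\beta=1/2$, the optimal value of this instance has a denominator with $\Omega(U)$ bits.

*Proof.* Write $n=2a+1$ and $\Delta=2D$. Take directed cycles of lengths $a$ and $a+1$, with transit times 1 and capacities $D$. Arcs of the first cycle cost 1, and arcs of the second cost 0. Add one arc from a node $v$ of the first cycle to a node $v'$ of the second, with transit time 0, capacity 1 and cost 0. Let $b=0$.

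The steady flow with the first cycle empty and the second full is optimal. Obtain $s$ from its stock by moving $D$ units from $v'$ to $v$.

A unit can be transferred only when the stock on the first cycle is at $v$ and the vacancy on the second is at $v'$. This happens at multiples of $a(a+1)$. The unique optimum transfers one unit at each of the first $D$ such times. Its last transfer is at time $(D-1)a(a+1)$, which proves the first claim.

For $a=1$ and $\beta=1/2$, the optimal value is $\frac32\sum_{k=0}^{D-2}4^{-k}(D-1-k)$. Its denominator in lowest terms is $2^{2D-3}$, while $U=O(D)$. □

Thus Theorem 4.6(ii) is tight up to a constant factor. Moreover, no algorithm that is polynomial in $\log U$ can print the optimal value as a fraction.

For a unit-capacity network with a unique optimum, Theorem 5.1 decides in polynomial time whether a given arc is ever used. The next result shows that integrality alone does not explain this.

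**Proposition 7.2.** Consider stationary discounted linear programs with totally unimodular constraints linking consecutive periods, variables in $[0,1]$, and a unique optimal solution. It is PSPACE-hard to decide whether a given variable is positive in some period of that solution.

*Proof.* Consider $k$ Boolean variables that are updated simultaneously, each to the AND or the OR of two variables. Deciding whether a given variable ever equals 1 is PSPACE-hard. To see this, compute one step of a space-bounded Turing machine by a layered monotone circuit that carries each bit together with its complement. Identify the output layer with the input layer, and start all other layers at zero.

For each gate $j$ and each of its two inputs $i$, impose
$$y_{ji}(t)\ge z_i(t)-z_j(t+1),$$
with all variables in $[0,1]$ and $z(0)$ given. Each row has one $+1$ and one $-1$ among the $z$-columns and has its own $y$-column. The system is therefore totally unimodular, and the proof of Lemma 2.2 applies.

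In period $t$, charge $\sum_j\big(\theta_jz_j(t+1)+\sum_iy_{ji}(t)\big)$, where $\theta_j=1/2$ for OR and $\theta_j=3/2$ for AND. Among integer decisions, the correct update with the least feasible $y$ is cheapest in the current period by at least $1/2$.

Each period costs between $0$ and $7k/2$. For $\beta=1/(10k)$, the whole discounted future is worth less than $1/2$. The unique optimal solution therefore follows the Boolean dynamics. □

## 8 Conclusion

Under Assumption 1, stationary discounted network flow problems with supplies and demands can be solved exactly in pseudo-polynomial time. With finite capacities, each unit of displacement from an integer optimal steady flow lengthens the transient by only $O(n^2)$ periods, whatever the costs and the discount factor. The periodic part has a short linear description even when its period is long.

Our results need data that eventually repeat, so they complement the limiting methods of [15, 16, 21] for fully nonstationary networks. Two questions remain open. Proposition 7.1 concerns the optimal value, and it does not settle the complexity of finding only an optimal first decision when capacities are written in binary. We also do not know whether Theorem 4.6 extends from networks to M-convex period costs.
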